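# TOLERATING A WRONG SHARING MAP IN ROBUST MDPS: THE CRITICAL ERROR RATE FOR RECOUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recoupling makes a robust MDP less pessimistic by tying transition rows to the factors named in a *sharing map*. If some ties are false, the recoupled value can understate the worst-case loss. We determine what rate of false ties can be tolerated. Each block of rows is misdeclared with probability $\eta$, nature knows which blocks these are, and endpoint rows have a bounded likelihood ratio. We find the exact power of the horizon $H$ below which $\eta$ is harmless in every system and above which it causes a constant error in some system. With a fixed number of binary factors, the critical rate is $H^{-1/2}$ when a trajectory visits each block a bounded number of times. As the number of visits grows to order $\log H$, the rate falls to $H^{-1}$ along the boundary of sparse-mixture detection. With $F$ continuous factors, it falls from $H^{-F/2}$ to $H^{-1-F/2}$. The guarantees do not depend on the number of states or blocks. They rest on a set-intersection argument that limits nature's ability to use one wrong block to steer toward the next.

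## 1 INTRODUCTION

A rectangular robust MDP lets nature choose every transition row separately (Iyengar, 2005; Nilim & El Ghaoui, 2005). When many rows respond to one persistent factor, this overstates the risk. Anonymous (2027) quantify the overstatement and reduce it by *recoupling*, which forces declared blocks of rows to use a common parameter value.

Their guarantees take the sharing map as correct, and one of their experiments shows that an incorrect map can reverse the benefit. A map with thousands of entries will seldom be flawless. This raises a question: *What fraction of the declared ties can be false before the recoupled value stops being trustworthy?*

Suppose each block is wrong with probability $\eta$. A trajectory of a declared model meets at most $\eta H$ wrong blocks on average, so $\eta\ll1/H$ is safe when there are few declared models. Beyond that rate, three effects must be controlled. A block may be visited repeatedly, which compounds its error. Nature knows every error in advance, so it can use early wrong blocks to steer toward later ones. It can also steer through its choice of the declared factors.

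The paper has three main results:

- A **square-root law for row-level errors**. With $N$ declared models, the understatement is $O(N\eta\sqrt H)$. This holds even in time-homogeneous systems, where a wrong row can be revisited indefinitely.
- A **finite-horizon guarantee for arbitrary blocks**, valid for any interleaving of block visits and for a broad class of dependent errors.
- The **exact critical exponent**, as a function of the number of factors, the visits per block, and the endpoint overlap, with matching constructions.

## 2 Related Work

**Coupled uncertainty and model error.** Anonymous (2027) and Schnitzer et al. (2026) derive guarantees from a given parameter-sharing structure. The coupling behind the simulation lemma (Kearns & Singh, 2002; Lobel & Parr, 2024) yields the linear-in-$H$ baseline (3) below. Mannor et al. (2012) let states deviate independently from a nominal model, bound the number of deviations, and guard against their worst placement. That budget grows with the number of states. We keep the placement random and obtain bounds free of that number.

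**Random control.** Tampering attacks let an online adversary alter a random subset of the steps of a process. Austrin et al. (2014) and Mahloujifar et al. (2019) prove lower bounds on the resulting bias. Bahmani et al. (2026) study the complexity of games with randomly assigned nodes. Our main task is an upper bound on the bias when the adversary sees the whole subset beforehand.

**Sparse detection and set intersection.** One branch of our exponent is the classical detection boundary of Ingster (1997) and Donoho & Jin (2004), in the non-Gaussian form of Cai & Wu (2012). Those results concern independent observations under a fixed alternative. Castro (2014) treats adaptive sensing of a fixed signal. We show that the classical boundary persists when both the order of observations and the alternative are adaptive, and the alternative depends on the entire hidden set.

The proof borrows presampling and density restoration from cryptography and communication complexity (Unruh, 2007; Göös et al., 2017; Yang & Zhang, 2024). It also uses the extremality of a biased coin, as in privacy composition (Kairouz et al., 2015). The new step is a bound on steering that closes on itself: exposing wrong blocks limits collisions between two independent error sets, and collisions limit how many blocks must be exposed.

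## 3 Preliminaries

**Finite-horizon MDP and declared family.** We use the model of Anonymous (2027): a finite layered MDP of horizon $H$, with a fixed initial law and Markov policy. Each uncertain row $x=(h,s,a)$ ranges over the segment $\mathcal U_x$ between two endpoints. The endpoints have common support, on which
$$\chi^{-1}\le P^1_x(s')/P^0_x(s')\le\chi \tag{1}$$
for a fixed $\chi>1$. The same bounds then hold for any two rows in $\mathcal U_x$, and all models support the same trajectories. The additive loss $g$ is scaled to lie in $[0,1]$ on these trajectories. Its mean under $P$ is $J(P)$.

A sharing map assigns each uncertain row a factor $f(x)\in\{1,\dots,F\}$. The declared models are
$$P^\theta_x=P^0_x+\theta_{f(x)}(P^1_x-P^0_x),\qquad\theta\in\Theta,$$
where $\Theta=\{0,1\}^F$ for binary factors and $\Theta=[0,1]^F$ for continuous factors. The rows of each factor are partitioned into atomic blocks, and $\mathcal B$ is the set of all blocks. The *multiplicity* is at most $m$ if no supported trajectory visits a block more than $m$ times.

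**Wrong blocks.** For $U\subseteq\mathcal B$, let $V^\theta(U)$ be the largest expected loss when rows in blocks of $U$ range freely over their segments and all other rows follow $P^\theta$. Put $W(U)=\max_{\theta\in\Theta}V^\theta(U)$. For a random set $U$ of wrong blocks, the *understatement* is
$$\mathcal D=\mathbb E\,W(U)-W(\varnothing). \tag{2}$$
Nature optimizes after seeing $U$. Selectively recoupling any set $K$ reports the value $W(\mathcal B\setminus K)\ge W(\varnothing)$, so a bound on $\mathcal D$ covers every selector.

We call $U$ *$\eta$-spread* if $\Pr(S\subseteq U)\le\eta^{|S|}$ for all $S\subseteq\mathcal B$, following Frankston et al. (2021). Examples include independent errors of rate at most $\eta$ and a uniformly random $\eta$-fraction of the blocks.

Couple nature's model with $P^\theta$ until the first visit to $U$. This gives $\mathbb EV^\theta(U)-J(P^\theta)\le\eta H$. For a finite set $\Theta$ of $N$ parameter values, it follows that
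$$\mathcal D\le\sum_{\theta\in\Theta}\big[\mathbb EV^\theta(U)-J(P^\theta)\big]\le N\eta H. \tag{3}$$

**The extremal row.** A *coin* is a row whose probability of heads is $p_0=1/(1+\chi)$ at endpoint 0 and $p_1=\chi/(1+\chi)$ at endpoint 1. Its likelihood ratio $\xi$ equals $\chi$ with probability $p_0$ and $1/\chi$ otherwise. With natural logarithms, define
$$\Lambda(\nu)=\log\mathbb E\xi^\nu=\log\frac{\chi^\nu+\chi^{1-\nu}}{1+\chi},\qquad \kappa=\Lambda'(1)=\frac{\chi-1}{\chi+1}\log\chi .$$
Thus $\kappa$ is the relative entropy between the endpoints of a coin. Let $Z_j$ be a product of $j$ independent copies of $\xi$, and write $Z=Z_m$.

## 4 Certifying the Effect of Row-Level Errors

This section treats two cases in which an exact identity improves (3) from $H$ to $\sqrt H$.

### 4.1 Exact identity for single-visit blocks

Fix $\theta$, and let $d_x$ be the occupancy of row $x$ under $P^\theta$. Let $u_x^U(s')$ be the one-step loss plus the optimal continuation value when $U$ is released. Define the defect
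$$\delta_x(U)=\max_{q\in\mathcal U_x}(q-P^\theta_x)^\top u_x^U .$$

**Theorem 1 (Square-root law).** *If $m=1$ and blocks are wrong independently with probability $\eta$, then*
$$\mathbb EV^\theta(U)-J(P^\theta)=\eta\sum_xd_x\,\mathbb E\delta_x(U)\le\frac{\chi-1}{\sqrt\chi}\,\eta\sqrt H .$$
*Hence $\mathcal D\le N\eta(\chi-1)\sqrt{H/\chi}$ when $|\Theta|=N$.*

Overlap is essential. Take $H\ge2$ deterministic coins, one block per toss, that show heads exactly when a binary factor equals 1. Charge loss one unless all tosses agree. Then $W(\varnothing)=0$, while $W(U)=1$ for every nonempty $U$.

### 4.2 Errors that persist in a time-homogeneous system

Now consider a finite time-homogeneous chain whose nonterminal nodes are rows satisfying (1). Assume that absorption is certain and incurs a terminal loss in $[0,1]$. Let $H$ bound the expected absorption time under every declared model. This includes a stationary policy with normalized discounted loss and discount $1-1/H$: at each step, stop with probability $1/H$ and pay the current stage loss.

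**Theorem 2 (Persistent row errors).** *Let $|\Theta|=N$. If each row is wrong independently with probability $\eta$, and is then free at every visit, then*
$$\mathcal D\le N\eta(\chi-1)\sqrt{\chi H}.$$

Unlimited revisits therefore cost only a factor $\chi$. A block with many rows is different, because the state can record the outcomes of its earlier visits.

## 5 Block-Level Errors and Guarantees

### 5.1 A guarantee for arbitrary blocks

Define
$$\omega(t)=\mathbb E\big[Z\min\{tZ,1\}\big].$$
Suppose a block of $m$ coins has moved from endpoint 0 to endpoint 1, an event with prior odds $t$. Within a factor of two, $\omega(t)$ is the expected posterior probability of that event given the tosses.

**Theorem 3 (Finite-horizon guarantee).** *There is a constant $C_\chi$ with the following property. For every system of multiplicity at most $m$, every set $\Theta\subseteq[0,1]^F$ of size $N$, and every $\eta$-spread error set,*
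$$\mathcal D\le C_\chi\sqrt{m+\log N}\,\big[\eta H\,\omega(\eta)+\omega(N\eta)\big]^{1/4}. \tag{4}$$

The first term counts wrong blocks that are met by chance and then recognized. The second accounts for a wrong block that nature reaches by choosing among $N$ declared models. Steering from one wrong block to another requires no further term.

### 5.2 How accurate must the sharing map be?

Define
$$b(\alpha)=\min_{1\le\nu\le2}\frac{1+\alpha\Lambda(\nu)}{\nu},\qquad b(\infty)=1 .$$
This function rises from $b(0)=1/2$ to $b(1/\kappa)=1$.

**Theorem 4 (Critical error rate).** *Fix $\chi>1$ and $\beta>0$. Let $H\to\infty$ with $\eta=H^{-\beta}$ and $m/\log H\to\alpha\in[0,\infty]$. Consider either $F\ge1$ binary factors with $2^F=H^{\gamma+o(1)}$ for a fixed $\gamma\ge0$, or a fixed number $F\ge1$ of continuous factors with $\gamma=F/2$. Put*
$$\beta^\star=\max\big\{\,b(\alpha),\ \gamma+\min\{1,\alpha\kappa\}\,\big\}. \tag{5}$$

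*(i) If $\beta>\beta^\star$, then $\mathcal D\to0$ at a polynomial rate, uniformly over all such systems and all $\eta$-spread error sets.*

*(ii) If $\beta<\beta^\star$, there are systems for which independent errors give $\liminf\mathcal D\ge(\chi-1)/(\chi+1)$. They have one action, at most two successors per row, and polynomially many states.*

The extreme cases are as follows, up to factors $H^{o(1)}$.

| Declared factors | $m=o(\log H)$ | $m\ge(\log H)/\kappa$ |
|---|---|---|
| A fixed number, binary | $H^{-1/2}$ | $H^{-1}$ |
| $F$, continuous | $H^{-F/2}$ | $H^{-1-F/2}$ |

Continuous factors are more fragile because one trajectory can distinguish about $\sqrt H$ values of each. Nature can use these values as an address that routes the process to a wrong block. In both constructions for (ii), the exploited blocks need only follow one overlooked binary factor. An overlooked factor is also the kind of error in the experiment of Anonymous (2027).

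**Remark 5 (Decisions).** Suppose the true family contains the declared family and is contained in the family with $U$ released. Let $\widehat\pi$ minimize the declared worst-case value over a policy menu. Every policy's true value is at least its declared value, so the true regret of $\widehat\pi$ is at most its own $W(U)-W(\varnothing)$. Since $\widehat\pi$ does not depend on $U$, our upper bounds also bound its expected regret, whatever the menu size.

**Remark 6 (Global Balance).** The Global-Balance certificate $\mathcal L(K)$ of Anonymous (2027) is the minimum of two nonnegative sums over a block set $K$. For fixed $K$, each sum loses an expected fraction at most $\eta$ when $U$ is removed. Hence $\mathbb E\mathcal L(K\setminus U)\ge(1-2\eta)\mathcal L(K)$ at every horizon. The gain at risk in Theorem 4 is the part that exact recoupled evaluation claims beyond this certificate.

## 6 Conclusion

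The tolerable error rate of a sharing map is a power of the horizon, with exponent (5). With a few binary factors and bounded multiplicity, a typical trajectory can cross almost $\sqrt H$ false ties without harm. Long blocks and additional continuous factors demand a more accurate map. These are worst-case results over systems, and we report no experiments. The subpolynomial factors at the threshold remain open in general.

**Appendix outline.** Appendix A proves the two square-root laws, Appendix B the guarantee for arbitrary blocks, and Appendix C the critical exponent.

## A Proofs for Row-Level Errors

**Proof of Theorem 1.** *Step 1 (telescoping and independence).* Telescope the Bellman equations under $P^\theta$, as in Theorem 1 of Anonymous (2027). With $B(x)$ denoting the block of $x$,
$$V^\theta(U)-J(P^\theta)=\sum_xd_x\,\mathbf 1\{B(x)\in U\}\,\delta_x(U). \tag{6}$$
If $d_x>0$ and $m=1$, no row of $B(x)$ can follow $x$. Thus $\delta_x(U)$ is independent of the indicator, which proves the identity.

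*Step 2 (a variance budget).* Fix $U$ and put $\sigma_x^2=\operatorname{Var}_{P^\theta_x}(u^U_x)$. Let $Y_h$ be one minus the sum of the loss accrued before stage $h$ and the optimal continuation value with $U$ released. Under $P^\theta$, this is a submartingale in $[0,1]$. Conditioning on the current row and applying Jensen's inequality gives $\mathbb EY_{h+1}^2\ge\mathbb EY_h^2+\mathbb E\sigma_{x_h}^2$. Therefore $\sum_xd_x\sigma_x^2\le1$.

A mean-one ratio in $[1/\chi,\chi]$ has variance at most $(\chi-1)^2/\chi$. By Cauchy–Schwarz, $\delta_x(U)\le(\chi-1)\sigma_x/\sqrt\chi$. A second application, with $\sum_xd_x\le H$, gives
$$\sum_xd_x\delta_x(U)\le(\chi-1)\sqrt{H/\chi}\qquad\text{for every }U. \tag{7}$$
The first inequality in (3) completes the proof. □

**Proof of Theorem 2.** Equations (6) and (7) hold by the same arguments, with $d_x$ the expected number of visits. We show that
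$$\delta_x(U\cup\{x\})\le\chi\,\delta_x(U\setminus\{x\}), \tag{8}$$
an estimate in the spirit of entrywise perturbation theory (O'Cinneide, 1993).

Let $v$ and $u$ be the optimal value functions for $U\cup\{x\}$ and $U\setminus\{x\}$. Let $Q$ be an optimal kernel for $v$, and put $z=v-u\ge0$. At a nonterminal $y\ne x$, the row $Q_y$ is admissible for $u$, so $z(y)\le Q_y^\top z$. Also $z=0$ at terminals. Stopping at $x$ or at absorption shows that $z(y)\le z(x)$ for all $y$.

Now use $u(x)=(P_x^\theta)^\top u$, $v(x)=Q_x^\top v$, and $P^\theta_x\le\chi Q_x$:
$$\delta_x(U\cup\{x\})=\sum_yP_x^\theta(y)[z(x)-z(y)]\le\chi\sum_yQ_x(y)[z(x)-z(y)]=\chi(Q_x-P^\theta_x)^\top u .$$
This proves (8). By independence,
$$\mathbb E[\mathbf 1\{x\in U\}\delta_x(U)]=\eta\,\mathbb E\delta_x(U\cup\{x\})\le\chi\eta\,\mathbb E\delta_x(U).$$
Combine this with (6), (7), and (3). □

## B Proof of the Finite-Horizon Guarantee

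We reveal $U$ gradually and stop nature when too much has been revealed. Two independent copies of $U$ then control both the second moment of the stopped likelihood ratio and the probability of stopping.

Write $\mu$ for the law of $U$, and $C$ for constants depending only on $\chi$. Put
$$\Xi=\eta H\omega(\eta)+\omega(N\eta),\qquad\lambda=m+\log N,\qquad\epsilon=(\lambda^2\Xi)^{1/4},$$
$$R_0=\lambda/\epsilon,\qquad R=\lambda^2(1+\eta H)/\epsilon^2,\qquad\rho=e^2\eta .$$
We must show $\mathcal D\le C\epsilon$, so we may assume that $\epsilon$ is below a small constant depending on $\chi$. Note that
$$\mathbb E[Z;Z>1]=\Pr\{\operatorname{Bin}(m,p_1)>m/2\}\ge1/4. \tag{9}$$
Hence $\omega(1)\ge1/4$, and small $\epsilon$ forces $N\eta<1$. Monotonicity of $\omega$ also gives $(1+\eta H)\omega(\eta)\le\Xi$.

**Lemma 7 (Capped second moment).** *For $0<t\le1$, let $\phi_t(z)=z^2$ on $[0,\chi/t]$, continued along its tangent for larger $z$. Put $\psi_{t,j}(z)=\mathbb E\phi_t(zZ_j)$ and $w_t=\psi_{t,m}(1)$. Then $\psi_{t,j}\ge\phi_t$ and $1\le w_t\le2\chi\omega(t)/t$. Every mean-one variable $\xi'\in[1/\chi,\chi]$ satisfies*
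$$\mathbb E\psi_{t,j-1}(z\xi')\le\psi_{t,j}(z).$$

*Proof.* The lower bounds follow from Jensen's inequality. The upper bound follows from $\phi_t(z)\le\min\{z^2,2\chi z/t\}$. Finally, the convex function $\psi_{t,j-1}$ lies below its chord on $[z/\chi,z\chi]$, and $\xi$ is the mean-one variable supported on $\{1/\chi,\chi\}$. □

In particular,
$$w_\eta\rho R\le2\chi e^2\epsilon^2\le\tfrac12,\qquad N\eta\,w_{N\eta}R_0\le2\chi\epsilon^3. \tag{10}$$

**Proof of Theorem 3.** *Step 1 (the exposure process).* For each $U$, fix an optimal parameter $\theta(U)$ and optimal rows $Q_x(U)\in\{P^0_x,P^1_x\}$ on the blocks of $U$. Endpoints suffice because $J$ is affine in each row.

An observer watches the trajectory and asks questions about $U$. It maintains the event $\mathcal E$ described by the answers and a list $A$ of blocks known to be in $U$. Call its state *regular* if
$$\mu(S\subseteq U\mid\mathcal E)\le\rho^{|S|}\qquad\text{for all }S\subseteq\mathcal B\setminus A .$$
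To *restore* regularity, it repeatedly takes the first violating $S$ in a fixed order, asks whether $S\subseteq U$, and adds $S$ to $A$ if so. This terminates, since each answer enlarges $A$ or shrinks $\mathcal E$.

Initially $A$ is empty. The observer learns $\theta=\theta(U)$ and restores regularity, obtaining a list $A_0$. It *halts* if $|A_0|>R_0$. Set $L_B=1$ for all blocks. Put $t_B=N\eta$ for $B\in A_0$ and $t_B=\eta$ otherwise.

Until it halts, the observer performs the following round whenever the current row $x$ lies in a block $B$.

- (a) If $B\notin A$, ask whether $B\in U$, and add it to $A$ if so.
- (b) If now $B\in A$, ask for $Q_x(U)$.
- (c) Restore regularity, and halt if $|A|>R$.
- (d) If the observer has not halted and $B\in A$, the round is *active*. After the transition to $s'$, multiply $L_B$ by $Q_x(U)(s')/P^\theta_x(s')$. Halt if $L_B>1/t_B$.

Thus $L_B\le\chi/t_B$ always holds.

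Let $\mathbb Q$ be the law in which active rounds use $Q_x(U)$ and all other transitions use $P^\theta$. Let $\mathbb P$ be the law in which every transition uses $P^\theta$. Then $d\mathbb Q/d\mathbb P=\ell:=\prod_BL_B$. Under both laws, the row used for each transition is determined by the observer's history. Given that history, $U$ therefore has law $\mu(\cdot\mid\mathcal E)$.

Before halting, $\mathbb Q$ follows nature's optimal model. Also $\mathbb E_{\mathbb P}g\le W(\varnothing)$. Write $\tau$ for the trajectory and $\bar\ell=\mathbb E_{\mathbb P}[\ell\mid\theta,\tau]$. Cauchy–Schwarz gives
$$\mathcal D\le\mathbb Q(\text{halt})+\big(\mathbb E_{\mathbb P}\bar\ell^{\,2}-1\big)^{1/2}. \tag{11}$$

*Step 2 (the size of the list).* Define
$$\Gamma=|A|+\log\frac{\eta^{|A|}}{\mu(\mathcal E)} .$$
Since $\mathcal E$ implies $A\subseteq U$, spreadness gives $\Gamma\ge|A|$. Just after $\theta$ is learned, $\mathbb E\Gamma$ is the entropy of $\theta$, which is at most $\log N$.

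Consider a question "$S\subseteq U$?" with $S$ nonempty and disjoint from $A$. If the conditional probability of yes is $y$, the expected change in $\Gamma$ is
$$y|S|+y\log\frac{\eta^{|S|}}y+(1-y)\log\frac1{1-y}\ \le\ y\log\frac{\rho^{|S|}}y .$$
Here we used $-(1-y)\log(1-y)\le y$. The right side is negative for a restoring question and at most $\rho/e=e\eta$ for a question in (a). A question in (b) adds at most $\log2$ in expectation.

Call an active round *fresh* if it is the first visit to a block outside $A_0$. Let $k$ count the fresh rounds. There are at most $1+m(|A_0|+k)$ questions in (b), so the initial and final lists satisfy
$$\mathbb E|A_0|\le\log N,\qquad\mathbb E_{\mathbb Q}|A|\le1+(m+1)\log N+e\eta H+m\,\mathbb E_{\mathbb Q}k. \tag{12}$$

*Step 3 (two copies).* Under $\mathbb P$, draw a second error set $U'$ with the same conditional law as $U$ given $\theta$, independently of $(U,\tau)$ given $\theta$. Run a second observer for $U'$ on the same trajectory, and mark its quantities with primes. In each round the first observer performs (a)–(c), then the second does, and then the transition is drawn.

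Given the joint history, $U$ and $U'$ are independent with laws $\mu(\cdot\mid\mathcal E)$ and $\mu(\cdot\mid\mathcal E')$. Moreover, $\mathbb E\bar\ell^{\,2}=\mathbb E[\ell\ell']$. Stop the joint process when either observer halts. This preserves $\mathbb E[\ell\ell']$, because one ratio is then frozen and the other is a martingale.

Let $\mathcal F_0$ be the history after both initializations, and put $O=A_0\cap A_0'$. A block *collides* when its first visit is active for both observers. The collision is *ordinary* if the block is outside $O$. Let $T_i$ be the time of the $i$th ordinary collision, just before its transition, with $T_i=\infty$ if there is none.

Define $M=\prod_BM_B$. Before $B$ collides, put $M_B=L_BL_B'$, where at most one factor can differ from one. From its collision onward, put
$$M_B=\frac{\psi_{t,j}(L_B)+\psi_{t,j}(L'_B)}{2w_t}.$$
Here $j$ is $m$ minus the number of transitions already made from $B$. We take $t=N\eta$ if $B\in O$, and $t=\eta$ otherwise. Both definitions equal one at the collision.

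By Lemma 7, $M$ is a nonnegative supermartingale that starts at one and changes only at transitions. A collided block has $L_B,L_B'\le\chi/t$, and so
$$L_BL'_B\le\tfrac12\big(L_B^2+(L_B')^2\big)\le w_tM_B .$$
Let $\Omega=w_{N\eta}^{|O|}$ if neither observer halts initially, and $\Omega=1$ otherwise. After $i$ ordinary collisions,
$$\ell\ell'\le\Omega\,w_\eta^{\,i}M. \tag{13}$$
At time $T_i$ itself, the exponent can be lowered to $i-1$, since the new block still has $L_B=L'_B=M_B=1$.

To bound $\Omega$, write $\mu_\theta$ for the probability of the observed $\theta$. Then $\Pr(S\subseteq U'\mid\theta,U)\le\eta^{|S|}/\mu_\theta$ and $\mathbb E[1/\mu_\theta]\le N$. Expanding $w_{N\eta}^{|A_0\cap U'|}$ over subsets of $A_0$ and using (10) gives
$$\mathbb E\Omega\le1+N\big[(1+\eta w_{N\eta})^{R_0}-1\big]\le1+C\epsilon^3. \tag{14}$$

*Step 4 (collisions are rare).* We claim that
$$\mathbb E[M_{T_i};\,T_i<\infty\mid\mathcal F_0]\le e^{2e}(\rho R)^i\qquad(i\ge1). \tag{15}$$
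Assume that neither observer halts initially, since otherwise there is no collision. Put $v=1/(\rho R)$, which is at least one by (10). Set $I=(A\cup A')\setminus O$ initially, and update it by this formula whenever an observer completes (c) without halting. Define
$$\Phi=\mathbb E\big[v^{|I\cap U\cap U'|}\,\big|\,\text{joint history}\big].$$
Between updates, $\Phi$ is a martingale that changes only at questions.

Consider an update by the first observer; the other case is symmetric. Both states are regular, and both lists have size at most $R$. Let $S_-\subseteq S_+$ be the values of $I\setminus A'$ before and after the update. They lie in $A\subseteq U$, so the old and new exponents are
$$|(A'\setminus O)\cap U|+|S_\pm\cap U'| .$$
By conditional independence, the update multiplies $\Phi$ by $\mathbb Ev^{|S_+\cap U'|}/\mathbb Ev^{|S_-\cap U'|}$, with expectations conditioned on $\mathcal E'$. The denominator is at least one. Expand
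$$v^{|S\cap U'|}=\sum_{S'\subseteq S}(v-1)^{|S'|}\mathbf 1\{S'\subseteq U'\}.$$
Regularity and $(v-1)\rho\le1/R$ show that the numerator exceeds the denominator by at most
$$(1+1/R)^{|S_+|}-(1+1/R)^{|S_-|}\le e\,(|S_+|-|S_-|)/R .$$
Thus $\Phi\,e^{-e|I|/R}$ cannot increase at an update. The same expansion gives $\Phi\le(1+1/R)^{|I|}$ initially.

The processes $M$ and $\Phi\,e^{-e|I|/R}$ never change at the same time. Their product is therefore a nonnegative supermartingale starting at a value at most one. At $T_i$ we have $\Phi\ge v^i$ and $|I|\le2R$. Optional stopping proves (15).

*Step 5 (second moment and steering).* At the end of the joint process, (13) gives
$$\ell\ell'\le\Omega M\Big(1+\sum_{i\ge1}w_\eta^i\mathbf 1\{T_i<\infty\}\Big).$$
Using the supermartingale property of $M$, then (15), (14), and (10),
$$\mathbb E\bar\ell^{\,2}\le\mathbb E\Omega\cdot\Big(1+e^{2e}\sum_{i\ge1}(w_\eta\rho R)^i\Big)\le1+C\epsilon^2. \tag{16}$$

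Next let $\ell_h$ be the ratio before transition $h$, and put
$$X_h=\mathbb E_{\mathbb P}\big[\ell_h\mathbf 1\{\text{round }h\text{ is fresh}\}\mid\theta,\tau\big].$$
Then $\mathbb EX_h^2$ is the expectation of $\ell_h\ell_h'$ on the event that round $h$ is fresh for both observers. Such a round is an ordinary collision. The sharper form of (13) yields
$$\sum_h\mathbb EX_h^2\le\mathbb E\Omega\cdot e^{2e}\sum_{i\ge1}w_\eta^{i-1}(\rho R)^i\le C\rho R .$$
By Cauchy–Schwarz,
$$\mathbb E_{\mathbb Q}k=\sum_h\mathbb EX_h\le C\sqrt{H\rho R}\le C\lambda(1+\eta H)/\epsilon. \tag{17}$$
This is the bound on steering. It grows only as $\sqrt R$, which allows it to be fed back into (12).

*Step 6 (halting is rare).* Equations (12) and (17) give $\mathbb E|A_0|\le\epsilon R_0$ and $\mathbb E_{\mathbb Q}|A|\le C\epsilon R$. By Markov's inequality, a list limit is exceeded with probability at most $C\epsilon$.

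From the first active round of $B$, the process $\psi_{t_B,j}(L_B)/L_B$ is a $\mathbb Q$-supermartingale by Lemma 7. Here $j$ is $m$ minus the number of active transitions made from $B$. It starts at $w_{t_B}$ and exceeds $1/t_B$ if $L_B$ does. That event thus has conditional probability at most $t_Bw_{t_B}\le2\chi\omega(t_B)$. Summing over blocks, a ratio limit is exceeded with probability at most
$$2\chi\big[\omega(N\eta)\log N+\omega(\eta)\mathbb E_{\mathbb Q}k\big]\le C\lambda\Xi/\epsilon\le C\epsilon^3 .$$
Hence $\mathbb Q(\text{halt})\le C\epsilon$. Substituting this and (16) into (11) proves the theorem. □

## C Proof of the Critical Exponent

**Proof of Theorem 4.** *Step 1 (discretizing continuous factors).* Move each coordinate of $\theta$ by at most $\zeta$, keeping released rows fixed. Each row changes by chi-square divergence at most $\zeta^2(\chi-1)^2$. The chain rule for relative entropy and Pinsker's inequality bound the change in loss by $\zeta(\chi-1)\sqrt H$.

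A grid of mesh $H^{-1/2-c}$ therefore approximates every $W(U)$ within $O(H^{-c})$. It has $H^{F/2+Fc+o(1)}$ points. Since (5) is continuous in $\gamma$ and $c>0$ is arbitrary, it suffices to prove (i) for $N=H^{\gamma+o(1)}$ parameter values.

*Step 2 (the upper bound).* If $\alpha\kappa\ge1$, then $\beta>\gamma+1$ and (3) suffices. Otherwise $m+\log N=O(\log H)$. For $\nu\in[1,2]$, the inequality $\min\{y,1\}\le y^{\nu-1}$ gives $\omega(t)\le t^{\nu-1}e^{m\Lambda(\nu)}$. Hence
$$\eta H\omega(\eta)\le H^{1-\nu\beta+\alpha\Lambda(\nu)+o(1)},\qquad\omega(N\eta)\le H^{(\nu-1)(\gamma-\beta)+\alpha\Lambda(\nu)+o(1)}.$$
The first exponent is negative at the minimizer defining $b(\alpha)$. The second is negative for $\nu$ slightly above one, because $\Lambda(1)=0$ and $\beta>\gamma+\alpha\kappa$. Theorem 3 now proves (i).

*Step 3 (reductions for the lower bound).* Convexity gives $\Lambda(\nu)\ge(\nu-1)\kappa$, so $b(\alpha)=1$ whenever $\alpha\kappa\ge1$. Lowering $m$ to $\min\{m,\lceil(\log H)/\kappa\rceil\}$ leaves (5) unchanged. We may therefore assume $\alpha\kappa\le1$.

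With $t=p_1-p_0$,
$$\Lambda(2)=\log\frac{1+3t^2}{1-t^2}\le3t^2+\sum_{i\ge1}\frac{t^{2i}}i\le4\sum_{i\ge1}\frac{t^{2i}}{2i-1}=2\kappa .$$
Thus $b(\alpha)\le1/2+\alpha\kappa$, and the second term of (5) dominates for continuous factors. It remains to treat $\beta<b(\alpha)$ for binary factors and $\beta<\gamma+\alpha\kappa$ for both kinds. Both constructions have only terminal loss and are padded to horizon $H$ with deterministic steps.

*Step 4 (a sparse mixture, for $\beta<b(\alpha)$).* Declare every coin to follow the binary factor $\theta_1$. First toss $\lfloor H/2\rfloor$ coins, one block per toss. The loss is zero unless fewer than half show heads. This check passes with probability $1-o(1)$ when $\theta_1=0$ and with probability $o(1)$ when $\theta_1=1$.

Next toss $n=\lfloor H/(2m)\rfloor$ blocks of $m$ coins each. Nature takes $\theta_1=0$ and moves the wrong blocks in this second part to endpoint 1. Averaged over $U$, their head counts are independent with law $(1-\eta)\operatorname{Bin}(m,p_0)+\eta\operatorname{Bin}(m,p_1)$.

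We use the standard Hellinger calculation for sparse mixtures. Since $Z>1$ implies $Z\ge\chi$, the squared Hellinger distance of this law from $\operatorname{Bin}(m,p_0)$ is
$$\mathbb E\big(\sqrt{1+\eta(Z-1)}-1\big)^2\ge c_\chi\,\mathbb E\big[\min\{(\eta Z)^2,\eta Z\};\,Z>1\big]. \tag{18}$$
We claim that this is at least $H^{-1+c}$ for some $c>0$ and all large $H$. If $\alpha=0$, it is at least $c_\chi\eta^2/4$ by (9), and $\beta<1/2$.

If $\alpha>0$, let $\nu\in[1,2]$ minimize $\alpha\Lambda(\nu)-\nu\beta$, and tilt the law by $Z^\nu e^{-m\Lambda(\nu)}$. By the law of large numbers, with tilted probability tending to one,
$$Z>1\quad\text{and}\quad\eta Z=H^{a+o(1)},\qquad a=\alpha\Lambda'(\nu)-\beta .$$
Optimality gives $a=0$ for interior $\nu$, $a\ge0$ for $\nu=1$, and $a\le0$ for $\nu=2$. In each case $\min\{(\eta Z)^2,\eta Z\}=(\eta Z)^\nu H^{o(1)}$ on this event. Therefore (18) is at least $H^{\alpha\Lambda(\nu)-\nu\beta-o(1)}$. The claim follows from $\beta<b(\alpha)$.

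One of the $m+1$ head counts, say $j$, contributes at least a $1/(m+1)$ share of the squared distance. The two laws of the indicator of exactly $j$ heads then have squared Hellinger distance much larger than $1/n$. Hellinger affinities multiply, so the two laws of the number of such blocks have total variation tending to one.

Assign loss one when the check passes and this number lies in a set that separates the laws in favor of the mixture. Then $W(\varnothing)\to0$ and $\mathbb EW(U)\to1$. The state needs only a few counters. For $m=1$, making every row its own block gives the same averaged law, so the horizon exponent in Theorems 1 and 2 is also sharp.

*Step 5 (steering by address, for $\beta<\gamma+\alpha\kappa$).* First toss $\lfloor H/(2F)\rfloor$ coins for each factor, one block per toss. Let $\widehat\theta$ be the resulting frequency estimate of $\theta$, and put $\zeta=(\log H)^2/\sqrt H$. Since $F=O(\log H)$, Hoeffding's inequality gives $\|\widehat\theta-\theta\|_\infty<\zeta/2$ with probability $1-o(1)$, uniformly over declared models.

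For binary factors, the *addresses* are the points of $\Theta$ with first coordinate zero. For continuous factors, they are the points of $\Theta\cap\zeta\mathbb Z^F$ with first coordinate at most $1/\log H$. In both cases there are $H^{\gamma+o(1)}$ addresses. If $\widehat\theta$ is at distance less than $\zeta/2$ from an address, the process enters a private subsystem for that address. Otherwise the loss is zero. Rounding one coordinate at a time requires only polynomially many states.

All private coins are declared to follow $\theta_1$. A declared model with $\theta_1>1/\log H+\zeta$ reaches a subsystem with probability $o(1)$. Under every other declared model, private coins show heads with probability $p_0+o(1)$.

If $\alpha=0$, each subsystem tosses one coin, forming its own block, and charges loss one for heads. Then $W(\varnothing)\le p_0+o(1)$. Since $\beta<\gamma$, some private coin is wrong with probability tending to one. Nature sets $\theta$ to its address and moves that coin to endpoint 1. Hence $\mathcal D\ge p_1-p_0-o(1)$.

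If $\alpha>0$, choose $0<c<\min\{\alpha\kappa,\gamma+\alpha\kappa-\beta\}$. Each subsystem has $n=\lfloor H^{\alpha\kappa-c}\rfloor$ private blocks of $m$ coins, which fit in the remaining horizon. The loss is one if some block shows at least $p_1m-m^{2/3}$ heads. Chernoff's bound gives
$$W(\varnothing)\le ne^{-m(\kappa-o(1))}+o(1)=o(1).$$
There are $H^{\gamma+\alpha\kappa-c+o(1)}$ private blocks in total, so one is wrong with probability tending to one. Nature selects its address and moves that block to endpoint 1, obtaining loss $1-o(1)$. Thus $\mathcal D\to1$.

Since $p_1-p_0=(\chi-1)/(\chi+1)$, this proves (ii). □
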